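\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\vc}{vc}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Sh}{\mathbb{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\h}{\widehat}
\newcommand{\e}{\epsilon}

\title{Optimal Distribution-Dependent Relative Deviation Bounds\\ for Unbounded Loss Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove two-sided relative deviation bounds for non-negative unbounded losses with a finite moment of any order $\alpha>1$. The complexity term is an explicit sum, over subsample sizes, of the expected VC-dimension of the level sets of the loss on the subsample. The VC-dimension itself may be infinite. For every growth profile of the expected dimension, a lower bound matches the upper bound up to a factor depending only on $\alpha$. The results improve the bounds of Vapnik and of Cortes, Greenberg, and Mohri for every $\alpha$. When the VC-entropy grows polynomially and $\alpha\neq2$, the gain is a power of the sample size.
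\end{abstract}

\section{Introduction}

In regression and in importance weighting \citep{CMM10}, the loss often has no uniform bound and no integrable envelope, although each hypothesis has a finite moment of some order $\alpha>1$. The natural guarantee is then a relative one: the difference between the expected and the empirical loss of a hypothesis is compared with the $L_\alpha$ norm of its own loss.

One-sided guarantees of this kind were stated by \citet{Vapnik98}. \citet{CGM13} gave new proofs and added the other side. Let $Q$ be the family of level sets of the loss, $\Sh_Q$ its shatter coefficient, $m$ the sample size, and put $\beta=\alpha/(\alpha-1)$ and $\ell=\log(4\E[\Sh_Q(z_1^{2m})]/\delta)$. With probability at least $1-\delta$, their bound on the relative deviation has order
\begin{equation}\label{eq:old}
\e\log^{1/\beta}(e/\e)\ \text{ with }\ \e=\sqrt{\ell}\,m^{-1/\beta}\quad(1<\alpha\le2),
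\qquad\qquad \sqrt{\ell/m}\quad(\alpha>2).
\end{equation}
It is obtained by applying the binary relative deviation inequality \citep{Vapnik98,AST93} to the level sets and integrating over the level.

This paper determines the optimal rate. Let $d(n)$ be the expected VC-dimension of $Q$ on a sample of size $n$, or $1$ if that is larger, and define
\begin{equation}\label{eq:rho}
\rho_\alpha=\Bigg[\sum_{n=1}^m\frac{d(n)}{n^2}\Big(\frac nm\Big)^{\min\{\beta,2\}/2}\Bigg]^{1/\beta}.
\end{equation}
We show that on both sides the relative deviation has order at most
\begin{equation}\label{eq:new}
\rho_\alpha+\Big(\frac{\log(1/\delta)}m\Big)^{1/\max\{\beta,2\}}
\end{equation}
(Theorems~\ref{th:small} and~\ref{th:large}), and that this order is attained for every profile $d(\cdot)$ (Theorem~\ref{th:lower}). The constants stay bounded as $\alpha$ crosses $2$. Up to a factor depending on $\alpha$, \eqref{eq:new} never exceeds \eqref{eq:old}. Table~\ref{tab} compares the two in the usual regimes.

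\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
\hline
Level sets & Moment & Bound \eqref{eq:old} & Bound \eqref{eq:new}\\
\hline
finite VC-dimension & $\alpha<2$ & $m^{-1/\beta}(\log m)^{1/2+1/\beta}$ & $m^{-1/\beta}(\log m)^{1/\beta}$\\
 & $\alpha=2$ & $m^{-1/2}\log m$ & $m^{-1/2}(\log m)^{1/2}$\\
 & $\alpha>2$ & $m^{-1/2}(\log m)^{1/2}$ & $m^{-1/2}$\\
\hline
$\log\E[\Sh_Q(z_1^n)]\asymp n^\gamma$, & $\alpha<2$ & $m^{\gamma/2-1/\beta}(\log m)^{1/\beta}$ & $m^{-(1-\gamma)/\beta}$\\
$0<\gamma<1$ & $\alpha=2$ & $m^{-(1-\gamma)/2}(\log m)^{1/2}$ & $m^{-(1-\gamma)/2}$\\
 & $\alpha>2$ & $m^{-(1-\gamma)/2}$ & $m^{-\min\{1/2,(1-\gamma)/\beta\}}$\\
\hline
\end{tabular}
\caption{Dependence on $m$ with all other parameters fixed. The last entry has an additional factor $(\log m)^{1/\beta}$ when $(1-\gamma)/\beta=1/2$.}
\label{tab}
\end{table}

Several later results are close to ours. \citet{CMS21} proved margin versions of the relative deviation bounds and improved the power of the entropy for $\alpha<2$. Their reduction for unbounded losses keeps the logarithmic factor of \eqref{eq:old}. \citet{Portier26} lowered the prefactor of the binary inequality and extended it to bounded VC-subgraph classes. \citet{EEP26} obtained the confidence term of \eqref{eq:new} for one side, under a uniform bound on the moments, with the Rademacher complexity of the unbounded class as the remaining term. For bounded functions whose level sets form a VC class, local maximal inequalities are due to \citet{GK06} and \citet{Baraud16}. Baraud's bound at $L_2$ radius $r$ has order $r\log^{3/2}(e/r)\sqrt{d/m}$, which after truncation does not improve \eqref{eq:old} at $\alpha=2$.

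For fixed $\alpha\ne2$, several entries of Table~\ref{tab} can also be reached by integrating suitable binary bounds over the level. For a finite variance and a VC-dimension $d$, that method fails: it pays $d\log(1/p)$ at each dyadic probability $p$, hence $d\log^2m$ in total. We use the fact that the level sets of one function are nested, and show that a whole nested sequence costs only $O(d\log m)$. The counting argument, Lemma~\ref{lem:pack}, involves only random subsets of the sample, which is what makes the final bound distribution-dependent.

Our universal constants are large and have not been optimized. Optimality refers to the worst problem with a given profile, and not to each individual problem. In particular, for the zero-one loss and $\alpha=2$ the classical inequality can be the smaller one.

Section~\ref{sec:prelim} fixes the notation and lists the results we quote. Section~\ref{sec:relative} treats nested sets on a fixed sample. Section~\ref{sec:unbounded} derives the generalization bounds, for $1<\alpha\le2$ and then for $\alpha>2$, and Section~\ref{sec:lower} proves the lower bounds.

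\section{Preliminaries}\label{sec:prelim}

Let $z_1^m=(z_1,\dots,z_m)$ be an i.i.d.\ sample from a distribution $D$, with empirical distribution $\h D$. We write $Df$ and $\h Df$ for the two means of a function $f$. A hypothesis $h\in H$ incurs a loss $L(h,z)\in[0,\infty)$. Its moments are $\cL_\alpha(h)=D[L(h,\cdot)^\alpha]$ and $\h\cL_\alpha(h)=\h D[L(h,\cdot)^\alpha]$, and the subscript is dropped when $\alpha=1$. The two relative deviations are
\[
\Delta_\alpha^+=\sup_h\frac{\cL(h)-\h\cL(h)}{\cL_\alpha(h)^{1/\alpha}},\qquad
\Delta_\alpha^-=\sup_h\frac{\h\cL(h)-\cL(h)}{\h\cL_\alpha(h)^{1/\alpha}},
\]
where $h$ ranges over the hypotheses with $\cL_\alpha(h)<\infty$. When a denominator vanishes, the numerator is non-positive and the ratio is counted as $0$. All suprema are assumed measurable. Throughout, $\beta=\alpha/(\alpha-1)$ and $[m]=\{1,\dots,m\}$, the $\sigma_i$ are independent uniform signs, and $C,c$ denote positive universal constants whose values may change.

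The traces of a family of sets $\cA$ on a finite set $U$ are the sets $A\cap U$ with $A\in\cA$. We write $\vc_\cA(U)$ for the largest size of a subset of $U$ shattered by $\cA$. Let $Q$ consist of the sets $\{z\colon L(h,z)>t\}$ with $h\in H$ and $t\ge0$. A sample $z_1^n$ induces the family
\[
\cA(z_1^n)=\big\{\{i\in[n]\colon L(h,z_i)>t\}\colon h\in H,\ t\ge0\big\},
\]
which contains the empty set. Its cardinality is $\Sh_Q(z_1^n)$, and we denote its VC-dimension by $\vc(z_1^n)$. The profile used in \eqref{eq:rho} is
\[
d(n)=\max\{1,\E[\vc(z_1^n)]\}.
\]
Expected dimensions of this kind appear in \citet{HKS94}. By Jensen's inequality,
\begin{equation}\label{eq:dn}
\E[\vc(z_1^n)]\le\min\big\{n,\ \mathrm{VCdim}(Q),\ \log_2\E[\Sh_Q(z_1^n)]\big\}.
\end{equation}
The sequence $\E[\vc(z_1^n)]$ is non-decreasing. The sequence $\E[\vc(z_1^n)]/n$ is non-increasing, because a random subsample keeps on average a proportional part of a shattered set.

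We quote three classical results.
\begin{itemize}
\item[(F1)] \citep{Pajor85} The number of traces of $\cA$ on a finite set $U$ is at most the number of subsets of $U$ shattered by $\cA$.
\item[(F2)] \citep{HLW94} For every family $\cA$ and finite set $U$, there is a rule that predicts whether $x\in A$ from $x\in U$ and $A\cap(U\setminus\{x\})$, and that errs, for each $A\in\cA$, on at most $\vc_\cA(U)$ points $x\in U$.
\item[(F3)] (Dudley's inequality; see \citealp[Section~2.2]{VW96}) If a finite set $T\subset\Rset^m$ contains $0$ and has Euclidean covering numbers $N(T,r)$, then
$(\E[\sup_{t\in T}\langle\sigma,t\rangle^2])^{1/2}\le C\int_0^\infty\sqrt{\log N(T,r)}\,dr$.
\end{itemize}

\section{Relative deviation bounds for nested sets}\label{sec:relative}

We begin with a lemma on weighted set systems. Let $\Omega$ be a finite set with weights $\nu(\omega)>0$. Let $\cY$ be a non-empty \emph{hereditary} family of subsets of $\Omega$, that is, one closed under taking subsets. Put
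\[
\nu^Y=\prod_{\omega\in Y}\nu(\omega),\qquad V=\sum_{Y\in\cY}\nu^Y .
\]
Part (a) below is the standard domination property of hard-core models. Part (b) adapts the counting behind the $\e$-net theorem \citep{HW87}.

\begin{lemma}\label{lem:gibbs}
Let $Y\in\cY$ be drawn with probability $\nu^Y/V$.
\begin{itemize}
\item[(a)] $Y$ can be coupled with a set $W\supseteq Y$ that contains each $\omega$ independently with probability $\min\{\nu(\omega),1\}$.
\item[(b)] Let $\Omega'\subseteq\Omega$ and write $Y'=Y\cap\Omega'$. Let $\cG$ be a family of subsets of $\Omega'$, each of total weight at most $s$. If $Y'$ is contained in a member of $\cG$ for every $Y\in\cY$, then
\[
\E|Y'|\le12\E[\vc_\cG(Y')]+2s.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) By heredity, the conditional probability that $\omega\in Y$ given $Y\setminus\{\omega\}$ is either $0$ or $\nu(\omega)/(1+\nu(\omega))$. It is thus at most $\min\{\nu(\omega),1\}$, and by averaging this remains true when we condition on only some of the other points. Revealing the points one at a time gives the coupling.

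(b) For each set $I$ contained in a member of $\cG$, fix such a member $G(I)$. For $Y\in\cY$ and $\omega\in\Omega'$, let $q(\omega,Y)$ be the probability that $\omega\in G(I)$ when $I$ is a uniformly random subset of $Y'$. Then $\sum_{\omega\in\Omega'}\nu(\omega)q(\omega,Y)\le s$.

Fix $Y\in\cY$, let $n=|Y'|$ and $w=\vc_\cG(Y')$, and put $T=G(I)\cap Y'$ for a uniformly random $I\subseteq Y'$. Since $I\subseteq T$, each value of $T$ arises from at most $2^{|T|}$ sets $I$. Hence $\E_I[2^{n-|T|}]$ is at most the number of traces of $\cG$ on $Y'$, and (F1) gives
\[
\E_I\big[2^{n-|T|}\big]\le\sum_{j\le w}\binom nj\le8^w(9/8)^n\le2^{3w+n/4}.
\]
By Jensen's inequality, $\E_I|T|\ge3n/4-3w$. Therefore
\[
\frac12\sum_{\omega\in Y'}q(\omega,Y\setminus\{\omega\})=\E_I|T\setminus I|=\E_I|T|-\frac n2\ge\frac n4-3w .
\]
It remains to average over $Y$. Substituting $Z=Y\setminus\{\omega\}$, which belongs to $\cY$, we find
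\[
\E\sum_{\omega\in Y'}q(\omega,Y\setminus\{\omega\})\le\frac1V\sum_{Z\in\cY}\nu^Z\sum_{\omega\in\Omega'}\nu(\omega)q(\omega,Z)\le s.\qedhere
\]
\end{proof}

For the rest of this section, $\cA$ is a fixed family of subsets of $[m]$ that contains the empty set. For $\theta>0$, let $W_\theta\subseteq[m]$ contain each point independently with probability $\min\{\theta,1\}$, and define
\[
u(\theta)=1+\E[\vc_\cA(W_\theta)].
\]
The function $u$ is continuous and non-decreasing, with values in $[1,m+1]$. By the subsampling argument of Section~\ref{sec:prelim}, $u(\theta)/\theta$ decreases strictly from $\infty$ to $0$. For each integer $k\ge0$ we may thus define $\theta_k$, $u_k$ and $\Sigma_k$ by
\begin{equation}\label{eq:theta}
u_k=u(\theta_k)=\theta_k\,m2^{-k},\qquad\Sigma_k=u_0+\dots+u_k .
\end{equation}
Then $\theta_{k+1}\ge2\theta_k$, $u_{k+1}\ge u_k\ge1$, and
\begin{equation}\label{eq:slope}
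u(\theta)\le\theta\,m2^{-k}\ \text{ for }\theta\ge\theta_k,\qquad u(\theta)\ge\theta\,m2^{-k}\ \text{ for }\theta\le\theta_k.
\end{equation}

A \emph{$J$-chain} is a sequence $\bA=(A_0,\dots,A_J)$ of members of $\cA$ such that $A_0\supseteq\dots\supseteq A_J$ and $|A_k|\le m2^{-k}$ for all $k$. Chains are compared through their largest relative difference,
\[
\dist(\bA,\bA')=\max_{k\le J}\frac{|A_k\triangle A_k'|}{m2^{-k}} .
\]
The next lemma is the central step. The passage from traces to packing numbers at the end of its proof follows \citet{Haussler95}.

\begin{lemma}\label{lem:pack}
Let $J,i\ge0$ be integers. If $N$ $J$-chains are at pairwise distance greater than $4\cdot2^{-i}$, then $\log N\le53(i+1)\Sigma_{J+i}$.
\end{lemma}

\begin{proof}
Let $\Omega=[m]\times\{0,\dots,J\}$, and write $Y_k=\{x\colon(x,k)\in Y\}$ for $Y\subseteq\Omega$. Let $\cY$ consist of the sets $Y$ with two properties: every $Y_k$ is shattered by $\cA$, and some $J$-chain satisfies $Y_k\subseteq A_k$ for all $k$. This family is hereditary. Give each point $(x,k)$ a weight $\lambda_k$, and let $V(\lambda_0,\dots,\lambda_J)$ be the corresponding sum $V$. We bound $V$ by raising the weights gradually. If the weights on $\Omega'\subseteq\Omega$ are proportional to a parameter $\theta$ and the others are fixed, then
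\begin{equation}\label{eq:deriv}
\frac{d}{d\theta}\log V=\frac{\E|Y\cap\Omega'|}{\theta},
\end{equation}
with $Y$ drawn as in Lemma~\ref{lem:gibbs}.

\emph{Step 1: reaching the weights $\theta_k$.} Start from $\lambda_k=\theta_02^{-k}$. Here $\log V$ is at most the total weight of $\Omega$, which is at most $2m\theta_0=2u_0$. At stage $j=1,\dots,J$, take
\[
\lambda_k=\theta_k\quad(k<j),\qquad\lambda_k=\theta\,2^{j-k}\quad(k\ge j),
\]
and let $\theta$ increase from $\theta_{j-1}/2$ to $\theta_j$. Each stage begins where the previous one ends.

Apply Lemma~\ref{lem:gibbs}(b) with $\Omega'=[m]\times\{j,\dots,J\}$ and
\[
\cG=\big\{A\times\{j,\dots,J\}\colon A\in\cA,\ |A|\le m2^{-j}\big\}.
\]
Because chains are nested, $Y'=Y\cap\Omega'$ is contained in a member of $\cG$. Every member has weight at most $2\theta m2^{-j}$. A set shattered by $\cG$ projects injectively onto a subset of $[m]$ shattered by $\cA$. By Lemma~\ref{lem:gibbs}(a), the projection of $Y'$ is stochastically dominated by $W_{2\theta}$. Since $2\theta\ge\theta_{j-1}$, \eqref{eq:slope} gives
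\[
\E[\vc_\cG(Y')]\le u(2\theta)\le4\theta m2^{-j},\qquad\text{and so}\qquad\E|Y'|\le52\,\theta m2^{-j}.
\]
By \eqref{eq:deriv}, stage $j$ adds at most $52\,\theta_jm2^{-j}=52u_j$ to $\log V$. Thus $\log V(\theta_0,\dots,\theta_J)\le52\Sigma_J$.

\emph{Step 2: reaching the weights $\theta_{k+i}$.} Raise $\lambda_k$ from $\theta_k$ to $\theta_{k+i}$, for one $k$ at a time. The set $Y_k$ is shattered and is dominated by $W_{\lambda_k}$, so $\E|Y_k|\le u(\lambda_k)$. By \eqref{eq:slope} and \eqref{eq:deriv}, moving $\lambda_k$ from $\theta_{l-1}$ to $\theta_l$ adds at most $\theta_lm2^{-(l-1)}=2u_l$. Each $l$ occurs for at most $i$ values of $k$. Hence
\begin{equation}\label{eq:V}
\log V(\theta_i,\dots,\theta_{J+i})\le52\Sigma_J+2i\,\Sigma_{J+i}\le52(i+1)\Sigma_{J+i}.
\end{equation}

\emph{Step 3: packing.} Draw $W\subseteq\Omega$ with independent sections, the $k$th distributed as $W_{\theta_{k+i}}$. Identify a chain with the subset $\bigcup_kA_k\times\{k\}$ of $\Omega$. Every set shattered by the chains belongs to $\cY$. By (F1), the expected number of traces of the chains on $W$ is therefore at most $V(\theta_i,\dots,\theta_{J+i})$.

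For $A\in\cA$, let $\h A$ agree with $A$ on $W_\theta$, and decide each $x\notin W_\theta$ by the rule of (F2) for $U=W_\theta\cup\{x\}$. The set $\h A$ depends only on $W_\theta$ and $A\cap W_\theta$. For $\theta<1$ and $x\in U$ we have $\Pr[W_\theta=U\setminus\{x\}]=\frac{1-\theta}\theta\Pr[W_\theta=U]$. Consequently
\[
\E|\h A\triangle A|\le\frac{1-\theta}\theta\E[\vc_\cA(W_\theta)]\le\frac{u(\theta)}\theta .
\]
For $\theta\ge1$ we have $\h A=A$. Predict $A_k$ in this way from the $k$th section of $W$, and call a chain \emph{good} if $|\h A_k\triangle A_k|\le2m2^{-k-i}$ for all $k\le J$. By Markov's inequality and independence, each chain is good with probability at least $2^{-J-1}$.

Two good chains with the same trace on $W$ have the same predictions, so their distance is at most $4\cdot2^{-i}$. The good chains among the $N$ given ones thus have distinct traces, and $2^{-J-1}N\le V(\theta_i,\dots,\theta_{J+i})$. The lemma follows from \eqref{eq:V} and $J+1\le\Sigma_J$.
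\end{proof}

Write $\sigma(A)=\frac1m\sum_{x\in A}\sigma_x$. For a chain $\bA$, let $e_k(\bA)=m2^k\sigma(A_k)^2$, the squared relative deviation of its $k$th set.

\begin{lemma}\label{lem:chain}
Let $M_J$ be the maximum of $\sum_{k\le J}e_k(\bA)$ over all $J$-chains. Then
\[
\sqrt{\E[M_J]}\le C\sum_{i\ge0}2^{-i/2}\sqrt{(i+1)\Sigma_{J+i}} .
\]
\end{lemma}

\begin{proof}
Take a $\frac12$-net of the unit sphere of $\Rset^{J+1}$ with at most $5^{J+1}$ points. Let $T\subset\Rset^m$ consist of the vectors $t(a,\bA)=m^{-1/2}\sum_ka_k2^{k/2}1_{A_k}$, with $a$ in the net and $\bA$ a $J$-chain. Then $\sqrt{M_J}\le2\sup_{t\in T}\langle\sigma,t\rangle$. The intersection of $A_k\triangle A'_k$ and $A_l\triangle A'_l$ has at most $m2^{-\max\{k,l\}}\dist(\bA,\bA')$ points, so
\[
\|t(a,\bA)-t(a,\bA')\|^2\le\dist(\bA,\bA')\sum_{k,l}|a_k||a_l|2^{-|k-l|/2}\le6\dist(\bA,\bA').
\]
Comparison with the chain of empty sets shows that $T$ contains $0$ and lies in the ball of radius $\sqrt6$. By Lemma~\ref{lem:pack}, $\log N(T,\sqrt{24\cdot2^{-i}})\le55(i+1)\Sigma_{J+i}$ for every $i\ge0$. Now apply (F3).
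\end{proof}

We can now pass from chains to functions.

\begin{theorem}\label{th:rad}
Let $\alpha\ge2$. Let $R$ be the supremum of $\frac1m\sum_x\sigma_xf(x)$ over the functions $f\colon[m]\to[0,\infty)$ such that $\frac1m\sum_xf(x)^\alpha\le1$ and $\{f>t\}\in\cA$ for all $t\ge0$. Then
\[
\E[R^\beta]\le(C\alpha^3)^\beta\sum_{n=1}^m\frac{u(n/m)}{n^2}\Big(\frac nm\Big)^{\beta/2}.
\]
\end{theorem}

\begin{proof}
Put $b=\beta/2\in(\frac12,1]$ and $w_k=2^{-k(1-b)}$. Let $K$ be the least index with $\theta_K\ge1$, so that $u_k=u(1)$ for all $k\ge K$. We have $\theta_K=2^Ku(1)/m\le2$. Indeed, $u(1)\le m+1$ if $K=0$, and $u(1)\le m2^{-(K-1)}$ by \eqref{eq:slope} if $K\ge1$. Define
\[
B=\sum_{k\le K}2^{-k}\theta_k^b=m^{-b}\sum_{k\le K}w_ku_k^b .
\]

\emph{Reduction to chains.} Fix the signs and an admissible $f$. The levels $t\ge0$ with $2^{-k-1}<|\{f>t\}|/m\le2^{-k}$ form an interval, whose length we call $a_k$. If the interval is non-empty, let $A_k$ maximize $|\sigma(\cdot)|$ among its level sets. Otherwise put $A_k=A_{k+1}$, starting from $A_k=\emptyset$ for $2^k>m$. Then $(A_0,\dots,A_K)$ is a $K$-chain, and
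\[
1\ge\int_0^\infty\alpha t^{\alpha-1}\frac{|\{f>t\}|}m\,dt\ge\sum_k2^{-k-1}a_k^\alpha .
\]
By H\"older's inequality,
\[
\frac1m\sum_x\sigma_xf(x)=\int_0^\infty\sigma(\{f>t\})\,dt\le\sum_ka_k|\sigma(A_k)|\le2^{1/\alpha}\Big[\sum_k2^{k(\beta-1)}|\sigma(A_k)|^\beta\Big]^{1/\beta}.
\]
Since $|\sigma(A_k)|\le2^{-k}$, the terms with $k>K$ contribute at most $2^{-K}\le B$ to the last sum. Hence
\begin{equation}\label{eq:R}
R^\beta\le2B+2m^{-b}\max_\bA\sum_{k\le K}w_k\,e_k(\bA)^b .
\end{equation}

\emph{Summation over scales.} Let $\bar u_k=\alpha^2\sum_{i\ge0}2^{-i/\beta}u_{k+i}$, which is non-decreasing in $k$. By Lemma~\ref{lem:chain} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:MJ}
\E[M_J]\le C\Big[\sum_{i\ge0}(i+1)2^{-i/\alpha}\Big]\sum_{i\ge0}2^{-i/\beta}\Sigma_{J+i}\le C\sum_{k\le J}\bar u_k .
\end{equation}
For the second inequality, note that the bracket is at most $C\alpha^2$ and that $\Sigma_{J+i}=\sum_{l<i}u_l+\sum_{k\le J}u_{k+i}$. Moreover $\sum_i2^{-i/\beta}\sum_{l<i}u_l\le C\sum_l2^{-l/\beta}u_l$, because $\beta\le2$.

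Let $c_k=w_k\bar u_k^{\,b-1}$ for $k\le K$ and $c_{K+1}=0$. This sequence is non-increasing. Using $e_k^b\le\bar u_k^{\,b}+\bar u_k^{\,b-1}e_k$ and summing by parts, we get for every chain
\[
\sum_{k\le K}w_ke_k^b\le\sum_{k\le K}w_k\bar u_k^{\,b}+\sum_{J\le K}(c_J-c_{J+1})M_J .
\]
By \eqref{eq:MJ}, the right-hand side has expectation at most $C\sum_{k\le K}w_k\bar u_k^{\,b}$. Next, the map $x\mapsto x^b$ is subadditive, $w_k=2^{i(1-b)}w_{k+i}$, and $w_ku_k^b\le w_Ku_K^b$ for $k>K$. Therefore
\[
\sum_{k\le K}w_k\bar u_k^{\,b}\le\alpha^\beta\sum_{i\ge0}2^{-i/2}\sum_{k\le K}w_ku_{k+i}^b\le\alpha^\beta\sum_{i\ge0}(i+1)2^{-i(\beta-1)/2}\,m^bB\le C\alpha^{\beta+2}m^bB .
\]
With \eqref{eq:R}, this gives $\E[R^\beta]\le(C\alpha^3)^\beta B$.

\emph{Comparison with the stated sum.} For $k\le K$ let $n_k=m\theta_k\in[1,2m]$. At least $n_k/4$ integers $n\in[m]$ lie in $[n_k/4,n_k]$. Each of them satisfies $u(n/m)/n\ge2^{-k}$, by \eqref{eq:slope}, and $n^{b-1}\ge n_k^{b-1}$. Together they contribute at least $\frac142^{-k}\theta_k^b$ to the sum in the statement. Since $n_{k+1}\ge2n_k$, each $n$ is used for at most three values of $k$. Thus $B$ is at most $12$ times that sum.
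\end{proof}

\section{Generalization bounds for unbounded losses}\label{sec:unbounded}

Let $F$ be the class of functions $\varphi(L(h,\cdot))$, where $h\in H$ and $\varphi\colon[0,\infty)\to[0,\infty)$ is continuous and non-decreasing with $\varphi(0)=0$. The class $F$ is closed under composition with such maps, and in particular under scaling. For $f\in F$ and $t\ge0$, the set $\{i\colon f(z_i)>t\}$ belongs to $\cA(z_1^m)$.

Both ranges of $\alpha$ follow from the next proposition. Its proof symmetrizes with a negative offset, a device used by \citet{LRS15} for the squared loss.

\begin{proposition}\label{prop}
Let $\alpha\ge2$, $\e>0$ and $r=C\alpha^3\rho_\alpha+\e$. Each of the following statements holds with probability at least $1-e^{-m\e^2/2}$:
\begin{align*}
Dg-\h Dg&\le r\,(Dg^\alpha)^{1/\alpha}\quad\text{for all $g\in F$ with $Dg^\alpha<\infty$};\\
\h Dg-Dg&\le r\,(\h Dg^\alpha)^{1/\alpha}\quad\text{for all $g\in F$}.
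\end{align*}
\end{proposition}

\begin{proof}
Define
\begin{align*}
Z^+&=\sup\big\{Dg-\h Dg\colon g\in F,\ Dg^\alpha\le1\big\},\\
Z^-&=\sup\Big\{\frac1m\sum_{i\in I}g(z_i)-Dg\colon g\in F,\ I\subseteq[m],\ \frac1m\sum_{i\in I}g(z_i)^\alpha\le1\Big\}.
\end{align*}
Both take values in $[0,1]$. By scaling, $Z^+\le r$ implies the first statement and $Z^-\le r$ implies the second. Lemma~\ref{lem:conc} in the appendix shows that $\Pr[Z^\pm>\E[Z^\pm]+\e]\le e^{-m\e^2/2}$. It remains to bound the expectations.

Apply Theorem~\ref{th:rad} to $\cA=\cA(z_1^m)$, conditionally on the sample. If $N$ is binomial with parameters $m$ and $n/m$ and is independent of the sample, the monotonicity properties of Section~\ref{sec:prelim} give
\[
\E[u(n/m)]=1+\E[\vc(z_1^N)]\le1+\E[1+N/n]\,d(n)\le3d(n).
\]
Hence $\E[R^\beta]\le\eta^\beta$ with $\eta=C\alpha^3\rho_\alpha$. It follows that
\begin{equation}\label{eq:offset}
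\E\sup_{f\in F}\frac1m\sum_{i=1}^m\big(\sigma_if(z_i)-\eta f(z_i)^\alpha\big)\le\E\sup_{x\ge0}(xR-\eta x^\alpha)\le\eta^{1-\beta}\E[R^\beta]\le\eta .
\end{equation}

Let $\psi$ be the inverse of $x\mapsto x+\eta x^\alpha$, let $M=\eta^{-1/(\alpha-1)}$, and let $F_0$ consist of the members of $F$ bounded by $M$. For $g\in F$, the function $f=\min\{\psi(g),M\}$ lies in $F_0$ and satisfies
\[
f+\eta f^\alpha\le g,\qquad f-\eta f^\alpha\ge\max\{g-2\eta g^\alpha,0\}.
\]
To check the second inequality, observe that $f\le M$ gives $f-\eta f^\alpha\ge0$. Where $f=\psi(g)$, we have $f-\eta f^\alpha=g-2\eta f^\alpha$ and $f\le g$. Elsewhere $g>M$, so that $g-2\eta g^\alpha<0$. These two inequalities yield
\begin{align*}
Z^+&\le2\eta+\sup_{f\in F_0}\big[D(f-\eta f^\alpha)-\h D(f+\eta f^\alpha)\big],\\
Z^-&\le2\eta+\sup_{f\in F_0}\big[\h D(f-\eta f^\alpha)-D(f+\eta f^\alpha)\big].
\end{align*}
Let $z_1',\dots,z_m'$ be an independent sample. By Jensen's inequality, and by exchanging $z_i$ and $z_i'$ at random, each of the two suprema has expectation at most
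\[
\E\sup_{f\in F_0}\frac1m\sum_{i=1}^m\big[\sigma_i(f(z_i')-f(z_i))-\eta f(z_i')^\alpha-\eta f(z_i)^\alpha\big].
\]
By \eqref{eq:offset} this is at most $2\eta$. Thus $\E[Z^\pm]\le4\eta$.
\end{proof}

\subsection{Bounded moment with $1<\alpha\le2$}

In this range, $\rho_\alpha=\rho_2^{2/\beta}$ and $\rho_2^2=\frac1m\sum_{n\le m}d(n)/n$. A single event covers all these moments.

\begin{theorem}\label{th:small}
For any $D$, $H$, $L$ and $0<\delta<1$, and for each choice of the sign, the following holds with probability at least $1-\delta$, simultaneously for all $1<\alpha\le2$:
\[
\Delta_\alpha^\pm\le\Bigg[C\sqrt{\frac1m\sum_{n=1}^m\frac{d(n)}n}+\sqrt{\frac{2\log(1/\delta)}m}\Bigg]^{2/\beta}.
\]
\end{theorem}

\begin{proof}
Let $r$ be the quantity in brackets, and let $(\mu,\mu')$ be $(D,\h D)$ or $(\h D,D)$ according to the sign. By Proposition~\ref{prop} for the second moment, with probability at least $1-\delta$ we have $\mu g-\mu'g\le r\sqrt{\mu g^2}$ for all bounded $g\in F$. On this event, let $f=L(h,\cdot)$ with $\cL_\alpha(h)<\infty$.

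If $\mu(f>0)\le r^2$, H\"older's inequality gives $\mu f-\mu'f\le\mu f\le(\mu f^\alpha)^{1/\alpha}r^{2/\beta}$.

Otherwise, by continuity, there is an $M>0$ for which $g=\min\{f/M,1\}$ satisfies $\mu g^2=r^2$. We have $f=Mg+(f-M)_+$ and $(f-M)_+=fg-Mg^2$. Hence
\[
\mu f-\mu'f\le M(\mu g-\mu'g)+\mu(fg)-Mr^2\le\mu(fg)\le(\mu f^\alpha)^{1/\alpha}(\mu g^\beta)^{1/\beta}.
\]
Finally $\mu g^\beta\le r^2$, because $g\le1$ and $\beta\ge2$.
\end{proof}

\begin{corollary}\label{cor:small}
Let $d(m)\le d\le m$. For each choice of the sign, with probability at least $1-\delta$, for all $1<\alpha\le2$,
\[
\Delta_\alpha^\pm\le\Bigg[C\sqrt{\frac{d\log(em/d)}m}+\sqrt{\frac{2\log(1/\delta)}m}\Bigg]^{2/\beta}.
\]
\end{corollary}

\begin{proof}
We have $\sum_{n\le m}d(n)/n\le\int_0^m\min\{1,d/x\}\,dx=d\log(em/d)$.
\end{proof}

By \eqref{eq:dn}, one may take $d=\mathrm{VCdim}(Q)$ when it lies in $[1,m]$. Unbounded losses with a finite variance thus obey a relative deviation bound of the same order as the VC bound for the zero-one loss.

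One may also take $d$ of order $\ell$. The bound then has order at most $[(\ell/m)\log(em/\ell)]^{1/\beta}$. This is no larger in order than \eqref{eq:old}, where $\ell/m\le\e^\beta$.

\subsection{Bounded moment with $\alpha>2$}

\begin{theorem}\label{th:large}
For any $D$, $H$, $L$, $\alpha>2$ and $0<\delta<1$, and for each choice of the sign, the following holds with probability at least $1-\delta$:
\[
\Delta_\alpha^\pm\le\frac{C\alpha^3}{\sqrt m}\Bigg[\sum_{n=1}^m\frac{d(n)}{n^{2-\beta/2}}\Bigg]^{1/\beta}+\sqrt{\frac{2\log(1/\delta)}m}.
\]
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop} to $g=L(h,\cdot)$ with $\e=\sqrt{2\log(1/\delta)/m}$.
\end{proof}

\begin{corollary}\label{cor:large}
Let $\alpha>2$, $d(m)\le d\le m$ and $\Lambda=\min\{\log(em/d),\alpha/(\alpha-2)\}$. For each choice of the sign, with probability at least $1-\delta$,
\[
\Delta_\alpha^\pm\le C\alpha^3\sqrt{\frac{d\Lambda}m}+\sqrt{\frac{2\log(1/\delta)}m}.
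\]
\end{corollary}

\begin{proof}
The sum in Theorem~\ref{th:large} is at most $\int_0^m\min\{x,d\}x^{\beta/2-2}\,dx\le4\Lambda d^{\beta/2}$. Moreover $\Lambda^{1/\beta-1/2}=\Lambda^{(\alpha-2)/(2\alpha)}\le\Lambda^{1/(2\Lambda)}\le2$.
\end{proof}

The two corollaries give the upper half of Table~\ref{tab}. The lower half follows by inserting $d(n)=O(n^\gamma)$ in Theorems~\ref{th:small} and~\ref{th:large}.

The rate $m^{-1/2}$ does not require a finite VC-dimension. For example, let $D$ be uniform on a square, and let the losses be all the non-negative functions with convex level sets. A shattered set is in convex position, and $k$ random points are in convex position with probability at most $(C/k^2)^k$ \citep{Valtr95}. A union bound gives $d(n)=O(n^{1/3})$. Theorem~\ref{th:large} then yields the rate $m^{-1/2}$ for every $\alpha>4$.

The VC-dimension of $Q$ cannot be replaced by the pseudo-dimension of the losses, although the last corollary of the 2013 version of \citet{CGM13} is stated that way. Let $z=(z^{(1)},z^{(2)},\dots)$ be a sequence of independent fair bits and $L(h_k,z)=2^k(1+z^{(k)})$. These functions are pointwise ordered, so their pseudo-dimension is $1$. Almost surely some bit vanishes on the entire sample, and then $\Delta_\alpha^+\ge1/4$ whatever the value of $m$.

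\section{Lower bounds}\label{sec:lower}

Call $\phi$ a \emph{concave profile} if it is concave and non-decreasing on $\{0,\dots,m\}$, with $\phi(0)=0$ and $\phi(1)=1$. Since $d(n)$ is non-decreasing and $d(n)/n$ is non-increasing, every $d(\cdot)$ is within a factor $2$ of a concave profile, namely its least concave majorant. Let $\rho_\alpha(\phi)$ denote \eqref{eq:rho} with $\phi$ in place of $d$.

\begin{theorem}\label{th:lower}
There is a universal $c>0$ with the following property. For every $\alpha>1$, $m\ge1$, concave profile $\phi$ and $0<\delta\le c\alpha^{-2}$, there exist $D$, $H$ and $L$ such that $d(n)\le9\phi(n)$ for all $n\in[m]$ and, for each choice of the sign,
\[
\Pr\Bigg[\Delta_\alpha^\pm\ge\frac c\alpha\bigg(\rho_\alpha(\phi)+\min\Big\{1,\frac{\log(1/\delta)}m\Big\}^{1/\max\{\beta,2\}}\bigg)\Bigg]\ge\delta .
\]
\end{theorem}

\begin{proof}
It suffices to give an example for each of the two terms, and to use the one for the larger term.

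We start with two observations. First, let $k\in[m]$ and consider a set of probability $p=k/(2m)$. It contains no sample point with probability $(1-p)^m\ge2^{-k}$. It contains exactly $k$ sample points with probability at least $(m/k)^kp^k(1-p)^m\ge4^{-k}$. Second, suppose that a loss is the indicator of a set $A$. Then $\h D(A)=0$ implies $\Delta_\alpha^+\ge D(A)^{1/\beta}$, and $\h D(A)\ge2D(A)$ implies $\Delta_\alpha^-\ge\frac12D(A)^{1/\beta}$.

\emph{The confidence term.} Let $k=\min\{m,\lfloor\log_{24}(1/\delta)\rfloor\}\ge1$. Take a single indicator loss, so that $d(n)=1$. For $\alpha\le2$, use a set of probability $k/(2m)$ and the two observations.

For $\alpha>2$, use a set of probability $\frac12$, and split the sample into $k$ groups of size at least $m/(2k)$. By the Paley--Zygmund inequality and symmetry, a sum of $s$ independent signs is at least $\sqrt{s/2}$ with probability at least $1/24$. Hence the empirical frequency deviates from $\frac12$ by at least $\frac14\sqrt{k/m}$, in either prescribed direction, with probability at least $24^{-k}\ge\delta$. The denominators are at most $1$.

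\emph{The complexity term for $\alpha\le2$.} By concavity, $\phi(n)=\sum_{l=1}^m\kappa_l\min\{1,n/l\}$ for some $\kappa_l\ge0$ with sum $\phi(m)$. For real $0<s\le\phi(m)$, let $l_s$ be the least $l$ with $\kappa_1+\dots+\kappa_l\ge s$, and put $l_0=1$. Then $\phi(n)=\int_0^{\phi(m)}\min\{1,n/l_s\}\,ds$, and the integrand is non-increasing in $s$. Consequently, for $n\in[m]$,
\begin{equation}\label{eq:blocks}
\phi(n)\le\sum_{j=0}^{\lfloor\phi(m)\rfloor}\min\{1,n/l_j\}\le\phi(n)+1\le2\phi(n).
\end{equation}
Take disjoint blocks of probabilities $1/(2l_j)$, which is possible by \eqref{eq:blocks} with $n=1$. Put $\lambda_j=m/(2l_j)\ge\frac12$ and $k_j=\max\{1,\lfloor\log_8\lambda_j\rfloor\}$. Inside block $j$, place $\lfloor2\lambda_j/k_j\rfloor\ge\lambda_j/k_j$ atoms of probability $k_j/(2m)$. The losses are the indicators of the unions of at most one atom from each block. A shattered set has at most one point in each block, so $d(n)\le2\phi(n)$ by \eqref{eq:blocks}.

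For $\Delta^+_\alpha$, call an atom \emph{useful} if it contains no sample point. For $\Delta^-_\alpha$, call an atom of block $j$ useful if it contains at least $k_j$ sample points. In both cases the number $X_j$ of useful atoms in block $j$ satisfies
\[
\E[X_j]\ge\frac{\lambda_j}{k_j}4^{-k_j}\ge\lambda_j8^{-k_j}\ge\frac1{16}.
\]
Given the count of one atom, the count of another is binomial and stochastically decreasing in the first. The events that two atoms are useful are thus negatively correlated, so $\operatorname{Var}[X_j]\le\E[X_j]$ and $\Pr[X_j\ge1]\ge1/17$.

Let $A$ contain one useful atom from each block that has one, and let $p=\sum_jk_j/(2m)$. Then $D(A)\le p$ and $\E[D(A)]\ge p/17$. Hence $D(A)\ge p/34$ with probability at least $1/34$. By \eqref{eq:blocks},
\[
p\ge\frac cm\sum_j\log\frac{em}{l_j}\ge\frac cm\sum_j\sum_{n=1}^m\frac{\min\{1,n/l_j\}}n\ge c\,\rho_\alpha(\phi)^\beta .
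\]
The second observation completes this case.

\emph{The complexity term for $\alpha\ge2$.} For $k\ge0$, let $n_k$ be the largest $n\in[m]$ with $\phi(n)/n\ge4^{-k}$, and let $K$ be the least index with $n_K=m$. Put
\[
B=\sum_{k\le K}4^{-k}(n_k/m)^{\beta/2}\ge m^{-\beta/2}.
\]
With $n_{-1}=0$, we have $\phi(n)/n\le4^{1-k}$ for $n_{k-1}<n\le n_k$, and $\sum_{n\le n_k}n^{\beta/2-1}\le2n_k^{\beta/2}$. Thus $\rho_\alpha(\phi)^\beta\le8B$. For $k\le K$ we also have $n_k\ge\min\{m,4^k\}$ and $4^{k-1}<m$, so $4^{-k}n_k\ge\frac14$. The integers $a_k=\lceil4^{-k}n_k\rceil$ therefore satisfy $a_k\le4^{1-k}n_k\le4\phi(n_k)$.

Take disjoint layers $k=0,\dots,K$ of probabilities $4^{-k}/2$, and divide layer $k$ into $a_k$ pairs of equiprobable atoms. Let $s_k=(n_k/m)^{(\beta-1)/2}$ and $y_k=\sum_{j<k}s_j$. A hypothesis selects one atom from every pair. Its loss in layer $k$ is $y_{k+1}$ on the selected atoms and $y_k$ on the others. The loss is $0$ outside the layers.

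A level set that meets a layer contains all later layers, so a shattered set lies within one layer. Given $n$, let $j$ be the least index with $n\le n_j$. Each layer $k<j$ has $2a_k\le8\phi(n)$ atoms. The layers $k\ge j$ together receive on average at most $n4^{-j}\le\phi(n)$ of $n$ sample points. Hence $d(n)\le9\phi(n)$.

All losses are bounded by the function $\bar f$ equal to $y_{k+1}$ on layer $k$ and to $0$ elsewhere. Since $\alpha(\beta-1)=\beta$, Minkowski's inequality gives
\[
(D\bar f^\alpha)^{1/\alpha}\le\sum_{i\ge0}\Big[\sum_{i\le k\le K}4^{-k}s_{k-i}^\alpha\Big]^{1/\alpha}\le B^{1/\alpha}\sum_{i\ge0}4^{-i/\alpha}\le C\alpha B^{1/\alpha}.
\]
Let $f_0$ equal $y_k+s_k/2$ on layer $k$ and $0$ elsewhere, and put $U=Df_0-\h Df_0$. For a pair $\pi$, let $X_\pi$ be the difference between the counts of its two atoms. Optimizing the selection in each pair gives
\[
\max_h\pm\big(\cL(h)-\h\cL(h)\big)=T\pm U,\qquad T=\sum_{k\le K}\frac{s_k}{2m}\sum_{\pi\text{ in layer }k}|X_\pi| .
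\]
A pair in layer $k$ has probability $q$ with $\frac1{8n_k}\le q\le\frac1{2n_k}$. Thus $\E[X_\pi^2]=mq$ and $\E[X_\pi^4]\le mq+3(mq)^2\le11(mq)^2$, and H\"older's inequality gives $\E|X_\pi|\ge\sqrt{mq/11}$. Summing over the pairs, we obtain $\E[T]\ge cB$ and $\sqrt{\E[T^2]}\le CB$. Also $\E[U]=0$ and $\sqrt{\E[U^2]}\le C\alpha B^{1/\alpha}/\sqrt m\le C\alpha B$.

Any square-integrable $X$ with a positive mean satisfies $\Pr[X\ge\E[X]/2]\ge\E[X]^2/(4\E[X^2])$. Hence $T\pm U\ge cB$ with probability at least $2c_0\alpha^{-2}$, for a universal $c_0\in(0,1)$. By Markov's inequality, $\h D\bar f^\alpha\le(\alpha^2/c_0)D\bar f^\alpha$ except with probability at most $c_0\alpha^{-2}$. When both events hold, all denominators are at most $C\alpha B^{1/\alpha}$. Then $\Delta_\alpha^\pm\ge cB^{1/\beta}/\alpha\ge c\rho_\alpha(\phi)/\alpha$.
\end{proof}

The last construction also shows why the single number $\Sh_Q(z_1^{2m})$ has to be given up. Take $\alpha=2$ and $\phi(n)=\min\{n,d\}$ with $d=\lceil\log m\rceil$. Then $Q$ has at most $(K+1)2^d+1$ members, so $\log\Sh_Q=O(d)$, while the deviation has order $\sqrt{d\log(m/d)/m}$. The logarithmic factor of \eqref{eq:old} therefore cannot simply be deleted at $\alpha=2$.

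\section{Conclusion}

For unbounded losses with a finite moment of order $\alpha$, the worst-case relative deviation on either side is determined, up to a factor depending on $\alpha$, by the expected VC-dimensions of the level sets on subsamples. The proof counts nested sequences of level sets jointly and needs neither an envelope nor a finite VC-dimension. We have not determined the best numerical constants or their best dependence on large values of $\alpha$.

\appendix
\section{Lemma in support of Section~\ref{sec:unbounded}}

The following lemma applies known concentration inequalities. The bound for $Z^+$ is an instance of the inequality of \citet{EEP26}, and we include a short proof of the case needed.

\begin{lemma}\label{lem:conc}
For $\alpha\ge2$, the variables $Z^\pm$ of the proof of Proposition~\ref{prop} satisfy $\Pr[Z^\pm>\E[Z^\pm]+\e]\le e^{-m\e^2/2}$ for all $\e>0$.
\end{lemma}

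\begin{proof}
\emph{The variable $Z^+$.} Fix the sample, and let $g$ attain the supremum up to $\tau>0$. Replacing $z_i$ by $z'$ lowers $Z^+$ by at most $\tau+g(z')/m$, and $Dg^2\le1$. Letting $\tau\to0$, we see that the positive part of this decrease has second moment at most $m^{-2}$ when $z'\sim D$.

Now fix $z_1,\dots,z_{i-1}$, and let $\zeta(z)$ be the conditional expectation of $Z^+$ given these points and $z_i=z$. By Jensen's inequality, $\E_{z'}[(\zeta(z)-\zeta(z'))_+^2]\le m^{-2}$ for every $z$. Letting $\zeta(z)$ tend to $\sup\zeta$ shows that $\xi=\sup\zeta-\zeta(z_i)\ge0$ satisfies $\E[\xi^2]\le m^{-2}$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get for $\lambda>0$
\[
\E_{z_i}\big[e^{\lambda(\zeta(z_i)-D\zeta)}\big]=e^{\lambda\E[\xi]}\E\big[e^{-\lambda\xi}\big]\le e^{\lambda^2/(2m^2)} .
\]
Applying this for $i=m,\dots,1$ gives $\E[e^{\lambda(Z^+-\E[Z^+])}]\le e^{\lambda^2/(2m)}$. Markov's inequality with $\lambda=m\e$ yields the claim.

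\emph{The variable $Z^-$.} We use the following result (\citealp{Maurer06}; \citealp[Theorem~6.7]{BLM13}). Let $Z$ be a bounded function of independent variables, and let $Z_i$ be its infimum over the $i$th variable. If $\sum_i(Z-Z_i)^2\le v$, then $\Pr[Z>\E[Z]+\e]\le e^{-\e^2/(2v)}$.

Let $(g,I)$ attain $Z^-$ up to $\tau$. The pair $(g,I\setminus\{i\})$ remains admissible however $z_i$ is changed. Hence $0\le Z^--Z_i^-\le\tau+1_{i\in I}\,g(z_i)/m$. By Jensen's inequality, $\frac1m\sum_{i\in I}g(z_i)^2\le1$. Letting $\tau\to0$ gives $\sum_i(Z^--Z_i^-)^2\le1/m$, as required.
\end{proof}

\end{document}
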